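# The price of unknown interferents in multivariate calibration: a sharp asymptotic factor of 27/25 for full spectrum methods

Claude

*Autonomous unpublished manuscript*

Direct calibration uses the concentrations of all components in the training samples, whereas inverse calibration uses only that of the analyte. This paper determines how much the extra information can be worth. The setting is the linear mixture model with white Gaussian noise and linear predictors, where the number of samples $n$ tends to infinity and there are $o(n)$ components. Errors are minimax over the orientation of the pure spectra and over designs with the same second moments as the future samples. We prove that the worst-case ratio of the optimal inverse to the optimal direct mean squared error tends to exactly $27/25$. The worst case is taken over all dimensions $p$, noise levels and degrees of spectral overlap. When $p/n$ is bounded away from zero, one explicit filter, which needs only the noise level, achieves this guarantee. A family of two-component systems shows that no inverse method can improve the constant. In contrast, if the spectra are known to be sparse, so that features can be selected from the data, the ratio can be arbitrarily large.

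**KEYWORDS:** direct calibration; inverse calibration; prediction error; minimax lower bound; feature selection

## 1. INTRODUCTION

A calibration set consists of spectra and reference concentrations, and the concentrations are often the expensive part. Classical least squares (CLS) needs them for every component of every training sample. Partial least squares (PLS) and principal component regression (PCR) need them only for the analyte. We call a method *direct* or *inverse* according to which of these two kinds of information it uses.

Nadler and Coifman [1] analysed CLS and PLS for $n$ training samples, $p$ wavelengths and noise level $\sigma$. In both algorithms they found a relative error term of order $\sigma^2p^2/n^2$, and they concluded that features should be selected before calibration. Their two expansions have the same form, although CLS is given much more information than PLS. The constants were evaluated only for a single component, where the two kinds of information coincide. With fixed $p$ and unlimited training data, the concentrations of the interferents are of no use [2]. This leaves the following question. If both algorithms are improved as far as possible, how far can direct calibration pull ahead when $p$ is large?

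Comparisons of classical and inverse calibration have mostly concerned particular estimators [3,4]. In the language of machine learning, our question is about the value of privileged information [5], which is available in training but not in prediction.

Recent statistical work has improved the inverse methods considerably. Dicker and Foster [6] corrected the attenuation of one-factor PCR, which is the effect behind the $p^2/n^2$ term, and Zhao [7] extended the correction to several factors of comparable strength. Risk bounds and minimax rates, up to constants, appear in References [8,9]. For $p$ proportional to $n$, Green and Romanov [10] computed the error of PCR, and Lecoiu *et al.* [11] found the best spectral filter for a given spiked covariance. Lu *et al.* [12] showed how to learn the best analytic filter when the covariance has bounded norm. These works do not compare an inverse method with the best method that observes all concentrations.

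In this paper we make that comparison, with the sharp constant. Assume white Gaussian noise, $n\to\infty$ and $o(n)$ components. If nothing is known about the shape of the spectra, then not knowing the interferents raises the minimax mean squared error of prediction (MSEP) of linear predictors by at most 8%, and this figure is the best possible. The upper bound is uniform in the strengths of the components and allows $p/n\to\infty$ and $\sigma\to0$. The lower bound applies to every way of constructing a regression vector, spectral or not. We also show that no such constant exists for sparse spectra.

Section 2 sets up the two problems. Section 3 states the bounds, Section 4 treats feature selection, and Section 5 tabulates the constants. Section 6 discusses the scope of the results. The proofs are collected in the Appendix.

## 2. TWO CALIBRATION PROBLEMS UNDER THE LINEAR MIXTURE MODEL

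### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. Functions act on symmetric matrices through their eigenvalues. We write $o_P(1)$ for a quantity that tends to zero in probability. An event holds *with high probability* if its probability tends to one.

### 2.2. The model

The training spectra are the rows of

$$X=UV^T+\sigma Z. \tag{1}$$

The $n\times k$ matrix $U$ holds the concentrations and the $p\times k$ matrix $V$ holds the pure spectra, with $k\le p$. The entries of $Z$ are independent standard normal variables. As in Reference [1], the concentrations are fixed and $C=U^TU/n$ is invertible. The reference values are $y=Ub$ with $b\ne0$; the choice $b=e_1$ makes the first component the analyte.

For a new spectrum $x$ we predict $r\cdot x$. New samples have the same noise level, and their concentrations have second moment matrix $C$. Hence

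$$\mathrm{MSEP}(r)=(b-V^Tr)^TC(b-V^Tr)+\sigma^2\|r\|^2 .$$

If the new second moments lie between $C/(1+\delta)$ and $(1+\delta)C$, every error changes by a factor of at most $1+\delta$.

Replace $U,V,b,X,r$ by $UC^{-1/2}$, $VC^{1/2}/\sigma$, $C^{1/2}b$, $X/\sigma$, $\sigma r$. We may then assume that

$$\sigma=1,\qquad U^TU=nI,\qquad \mathrm{MSEP}(r)=\|b-V^Tr\|^2+\|r\|^2. \tag{2}$$

The matrix $G=V^TV$ now accounts for the signal strengths, the spectral overlaps and the correlations between concentrations. It may be any positive semidefinite matrix. We call $(n,p,G,b)$ a *system*, and put

$$\gamma=p/n,\qquad \eta=\gamma^{-1/2}.$$

### 2.3. Optimal direct and inverse errors

Let $\Theta=\{(U,V):U^TU=nI,\ V^TV=G\}$, and define

$$R_{\rm dir}=\inf_{r(X,U)}\sup_\Theta E\{\mathrm{MSEP}(r)\},\qquad
R_{\rm inv}=\inf_{r(X,y)}\sup_\Theta E\{\mathrm{MSEP}(r)\}. \tag{3}$$

Each infimum is over all measurable functions of the indicated data, and these functions may depend on $G$ and $b$. Clearly $R_{\rm dir}\le R_{\rm inv}$.

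This is the natural formulation for full spectrum methods. Without centering and with fixed tuning parameters, CLS, PLS, PCR and ridge regression commute with rotations of the wavelength space and are unaffected by rotations of the sample space. Their expected errors are therefore constant on $\Theta$. For such methods, lower bounds on (3) hold at every individual pair $(U,V)$.

## 3. THE PRICE OF UNKNOWN INTERFERENTS

### 3.1. Direct calibration

We first need a benchmark. Define

$$B=\min_{a\in\mathbb R^k}\left\{\|b-Ga\|^2+a^T(G+\gamma I)a\right\}=b^T\beta(G)b,
\qquad \beta(g)=\frac{g+\gamma}{g^2+g+\gamma}. \tag{4}$$

**Theorem 1**

*Every system satisfies $R_{\rm dir}\ge B/(1+k/n)$. If $G$ and $b$ are fixed, $n\to\infty$ and $p/n$ has a limit in $(0,\infty)$, then $R_{\rm dir}/B\to1$.*

This preliminary result rests on a standard calculation for a normal mean of known length [13,14]. The main work is the comparison of $R_{\rm inv}$ with $B$.

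### 3.2. Inverse calibration

Let $q\in(0,1/3]$ solve $2\eta q^2+3q=1$, and set

$$\Delta=1-2q+2q^2,\qquad c=\frac{2q^2(1-q)}{\Delta},\qquad \kappa(\gamma)=1+\frac{c^2}{1-q^2}. \tag{5}$$

Both $q$ and $c$ increase with $\gamma$, towards $1/3$ and $4/15$. Thus $\kappa$ increases from $1$ to $\kappa(\infty)=27/25$. Define the filter

$$h_*(s)=\begin{cases}\dfrac{c}{1-qs+q^2},& s\le2,\\[3mm]
\dfrac1{\theta+\eta}\left(1-\dfrac{c}{\theta-q}\right),& s=\theta+1/\theta,\quad\theta>1.\end{cases} \tag{6}$$

In the original units of (1), the proposed regression vector is

$$r_*=\frac{\eta}{n\sigma^2}X^Th_*(H)\,y,\qquad H=\eta\left(\frac{XX^T}{n\sigma^2}-(1+\gamma)I\right). \tag{7}$$

It is computed from one singular value decomposition and does not use $k$, $C$ or $G$.

**Theorem 2**

*For every sequence of systems with $n\to\infty$, $k/n\to0$ and $p/n$ bounded away from zero, and for all $(U,V)\in\Theta$,*

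$$E\{\mathrm{MSEP}(r_*)\}\le\big(\kappa(p/n)+o(1)\big)B .$$

The matrix $G$ may vary with $n$ in any way. No eigenvalue gap, bound on the condition number or upper bound on $p$ is required.

The next theorem shows that the constant cannot be lowered, even by a method that is told $G$ and $b$. Put

$$\omega=\eta+\frac{q(1+\eta)^2}{(1-q)^2}. \tag{8}$$

**Theorem 3**

*Fix $\gamma\in(0,\infty)$, the corresponding $\eta$ and $\omega$, and $g>\sqrt\gamma$. Consider the two-component systems with*

$$G=\mathrm{diag}(g,\sqrt\gamma),\qquad b_1^2=(\omega-\eta)(1+g),\qquad b_2^2=1+\eta. \tag{9}$$

*If $n\to\infty$ and $p/n\to\gamma$, then*

$$\liminf\frac{R_{\rm inv}}{R_{\rm dir}}\ge\frac{\kappa(\gamma)}{1+\gamma/g}.$$

In co-ordinates where $b$ is a multiple of $e_1$, and for large $g$, system (9) consists of a strong analyte and a weak overlapping interferent. Its smaller eigenvalue lies exactly at the threshold above which a principal component separates from the noise [15]. Since $B/\|b\|^2=O(1/g)$, the extremal behaviour occurs in systems that can be calibrated accurately.

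**Corollary 1**

*Let $k_n\ge2$ and $k_n=o(n)$. With the supremum taken over all systems that have $n$ samples and at most $k_n$ components,*

$$\lim_{n\to\infty}\ \sup\frac{R_{\rm inv}}{R_{\rm dir}}=\frac{27}{25}.$$

*If the dimension is prescribed and $p/n\to\gamma\in(0,\infty)$, the limit is $\kappa(\gamma)$.*

**Example 1**

In the limit $p/n\to\infty$ the filter becomes

$$h_*(s)=\frac{12}{5(10-3s)}\quad(s\le2),\qquad h_*(\theta+1/\theta)=\frac{\theta-3/5}{\theta(\theta-1/3)}\quad(\theta>1).$$

Suppose that $b$ is an eigenvector of $G$ with eigenvalue $\theta\sqrt\gamma$, where $0\le\theta\le1$. The calculation in the Appendix gives the limiting error of $r_*$, relative to $B$, as

$$\frac{27}{25}\left(1-\frac{\theta(1-\theta)^2(4-3\theta)}{(3-\theta)^2}\right).$$

For $\theta>1$ the value is the same as at $1/\theta$. The filter thus balances its losses on very weak components, very strong components and components at the threshold.

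### 3.3. Implications

#### 3.3.1. The dependence on dimension

Let $V$ have full rank, let $b=e_1$ in the original units, and let $v_1^\perp$ be the net analyte signal. Since $\beta(g)\le g^{-1}(1+\gamma/g)$, the conditions of Theorem 2 give

$$E\{\mathrm{MSEP}(r_*)\}\le\left(\frac{27}{25}+o(1)\right)\frac{\sigma^2}{\|v_1^\perp\|^2}\left(1+\frac{\sigma^2p}{n\,\lambda_{\min}(C)\,\lambda_{\min}(V^TV)}\right).$$

The term $\sigma^2p^2/n^2$ of Reference [1] has become $\sigma^2p/n$, without feature selection. By Theorem 1, the error of $r_*$ is asymptotically within a factor $27/25$ of that of every rotation equivariant refinement of CLS or PLS.

#### 3.3.2. The shape of the filter

On large eigenvalues, $h_*$ corrects for the noise floor, as do the methods of References [6,7]. Unlike them, it retains the eigenvectors in the noise bulk, and gives more weight to those near its upper edge. There it is a multiple of a ridge filter with a negative penalty (compare References [11,16]). Choosing one spectral rule for its worst case over signal strengths is an idea familiar from matrix denoising [17].

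#### 3.3.3. Unknown noise level

If $\sigma^2$ in (7) is replaced by an estimate with relative error $o_P(\sqrt{n/p})$, the conclusion of Theorem 2 holds in probability: $\mathrm{MSEP}\le(\kappa+o_P(1))B$. Two replicate spectra $x,x'$ of one mixture suffice, since $\|x-x'\|^2/(2p)$ has relative error of order $p^{-1/2}$.

## 4. FEATURE SELECTION AND SPARSE SPECTRA

Projecting on fixed orthonormal features preserves the model, so Corollary 1 applies to the reduced system. The situation changes when the features must be found from the training set, because the concentrations of the interferents help to find them.

Take $k=2$, $G=gI$ and $b=e_1$. Let $R^{\rm sp}_{\rm dir}$ and $R^{\rm sp}_{\rm inv}$ be defined by (3), with $V$ restricted to have exactly $m$ non-zero rows, all of equal length. The rows may index wavelengths or the elements of a fixed orthonormal wavelet basis.

**Theorem 4**

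*Fix $g>0$ and $\tau$ with $g-\frac12\log(1+g)<\tau<g$. Let $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$, and let $m$ be even with $m\log(p/n)/n\to\tau$. Then*

$$R^{\rm sp}_{\rm dir}\to\frac1{1+g},\qquad R^{\rm sp}_{\rm inv}\to1 .$$

The first limit is the optimal error when $V$ is known, and it is attained by thresholding the CLS estimates of the spectra. The second is the error of always predicting zero. Their ratio $1+g$ is unbounded, although for large $g$ the permitted range of $\tau$ is relatively narrow. The mechanism is an all-or-nothing transition, of the kind established for sparse regression and sparse principal components [18–20].

## 5. NUMERICAL VALUES

The following values are computed from Equation (5); they are not simulation results.

| $p/n$ | $q$ | $c$ | $\kappa$ |
|---|---|---|---|
| 1/4 | 0.250 | 0.150 | 1.024 |
| 1 | 0.281 | 0.190 | 1.039 |
| 10 | 0.313 | 0.236 | 1.062 |
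| 100 | 0.326 | 0.256 | 1.073 |
| $\infty$ | 1/3 | 4/15 | 1.080 |

On the root mean squared scale, the asymptotic price of unknown interferents for full spectrum calibration is below 4%.

## 6. SUMMARY AND DISCUSSION

The similarity between CLS and PLS found by Nadler and Coifman persists when both are replaced by optimal full spectrum methods. Under our assumptions, an explicit inverse method comes within $27/25$ of the best direct method, and no smaller constant is possible. When feature selection exploits sparsity, a single additional column of reference values can make the difference between optimal prediction and none.

The upper bound is asymptotic, and we have not estimated its remainder for small calibration sets. We have also not treated correlated noise, non-linear predictors, or a number of components proportional to $n$.

## APPENDIX

We use the normalization (2) throughout. Angle brackets denote posterior expectations.

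### A.1. Proof of Theorem 1

Rotate the component co-ordinates so that $G$ is diagonal. Fix $U$, and give $V$ the rotation invariant prior on $\{V^TV=G\}$. A sufficient statistic is $\hat V=X^TU/n=V+\Xi/\sqrt n$, where $\Xi$ is standard Gaussian. The Bayes risk is $b^T\Omega b$, with

$$\Omega=I-E\left\{\langle V\rangle^T(I+\langle VV^T\rangle)^{-1}\langle V\rangle\right\}.$$

Changing the sign of one column of both $V$ and $\Xi$ preserves their law, so $\Omega$ is diagonal. It is therefore enough to treat $b=e_j$. Let $g=G_{jj}>0$; the case $g=0$ is trivial.

Reveal the other columns of $V$ and drop their contributions to the loss. This can only lower the Bayes risk. Now $v_j$ is uniform on a sphere of radius $\sqrt g$ in a known subspace of dimension $d=p-k+1$. Let $e$ be the unit vector along the projection of $\hat v_j$ on this subspace, and let $\zeta=v_j\cdot e$. The posterior is symmetric about the axis $e$, so the posterior loss is at least

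$$\min_a\left\{\langle(1-a\zeta)^2\rangle+a^2\right\}=1-\frac{\langle\zeta\rangle^2}{1+\langle\zeta^2\rangle}\ge\frac1{1+\langle\zeta^2\rangle}.$$

Jensen's inequality gives $\Omega_{jj}\ge1/(1+E\zeta^2)$.

The variable $\zeta^2/g$ has the law of $Y/(Y+Y')$, where $Y$ is non-central $\chi^2_1$ with parameter $ng$ and $Y'$ is an independent $\chi^2_{d-1}$. Represent $Y$ as $\chi^2_{1+2J}$, with $J$ Poisson of mean $ng/2$. By concavity,

$$E\zeta^2=g\,E\frac{1+2J}{d+2J}\le\frac{g(1+ng)}{d+ng}\le\frac{ng^2}{p+ng}+\frac kn=\frac1{\beta(g)}-1+\frac kn .$$

Since $\beta\le1$, we obtain $\Omega_{jj}\ge\beta(g)/(1+k/n)$.

For the second assertion take $r=\hat Va$, where $a$ is the minimizer in (4). Its expected error is $B+\|a\|^2\,\mathrm{tr}(G)/n$. ∎

### A.2. The error of a spectral filter

In Sections A.2–A.5, $k/n\to0$ and $\eta_n=\sqrt{n/p}$ converges to a limit $\eta\in[0,\infty)$.

For real $\theta$, let $\nu_\theta$ be the probability measure with density

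$$\frac{\sqrt{4-s^2}}{2\pi(1-\theta s+\theta^2)},\qquad -2<s<2,$$

together with an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$ when $|\theta|>1$. These are the semicircle law and affine images of the Marchenko–Pastur laws. Their Stieltjes transforms are

$$S_\theta(z)=\int\frac{d\nu_\theta(s)}{s-z}=\frac1{\theta-1/w},\qquad z=w+1/w,\quad|w|<1. \tag{10}$$

Let $Z_2$ be an $n\times(p-k)$ standard Gaussian matrix, and put

$$W=\eta_n\left(Z_2Z_2^T/n-(1+p/n)I\right).$$

We use three published facts.

* **(F1)** For $l\ge d$, the singular values of an $l\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ [21]. If $l\ge\max(2d,4)$ and $t\le1/(2e)$, the smallest is below $t\sqrt l$ with probability at most $(2et)^{l/2}$ [22, Proposition A.3].
* **(F2)** The empirical eigenvalue distribution of $W$ converges to $\nu_{-\eta}$ in probability. See Reference [23] for $\eta>0$ and Reference [24] for $\eta=0$.
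* **(F3)** Let $\|u\|^2=n$, let $\|v\|^2=g>0$ be fixed, and let $p/n\to\gamma\in(0,\infty)$. Then $\|uv^T+Z\|^2/n$ converges in probability to $(1+g)(1+\gamma/g)$ if $g>\sqrt\gamma$, and to $(1+\sqrt\gamma)^2$ otherwise [15]. In both cases the limit is at most $(1+g)(1+\gamma/g)$.

By (F1), $\|W\|$ has bounded moments of every order, and $\|W\|\le s_0$ with high probability for some constant $s_0\ge\eta+2$.

A sequence of functions is *of type $a$* if

$$\varphi_n(s)=\frac{as+\psi_n(s)}{1+s^2},$$

where $\psi_n\to\psi$ uniformly on $[-s_0,\infty)$ and $\psi$ is continuous with a finite limit at $+\infty$. The $\psi_n$ may be random, with convergence in probability to a non-random $\psi$. We write $\varphi$ for the limit of $\varphi_n$, and set

$$\bar\varphi(t)=\int\varphi\,d\nu_{t-\eta},\qquad t\ge0 .$$

If $h_n$ is of type 1, then $h_n^2$ is of type 0 and $sh_n^2$ is of type 1. For $\theta\ge-\eta$ and $t=\theta+\eta$, define

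$$\rho_h(\theta)=1-2t\,\bar h(t)+t\theta\,\bar h(t)^2+\int(1+\eta^2+\eta s)\,h(s)^2\,d\nu_\theta(s). \tag{11}$$

**Lemma 1**

*Let $\mathcal S\subset\mathbb R^n$ be a subspace of dimension at most $k+1$, let $\Lambda\succeq0$ have range in $\mathcal S$, and let $y_0\in\mathcal S$, all independent of $W$. Put $H=\Lambda+W$, and let $[M]$ denote the compression of a matrix $M$ to $\mathcal S$.*

*(i) If $\varphi_n$ is of type $a$, then $\bar\varphi(t)=a/t+O(t^{-2})$ as $t\to\infty$, and on $\mathcal S$*

$$\left\|(I+\Lambda)\big([\varphi_n(H)]-\bar\varphi(\Lambda)\big)(I+\Lambda)\right\|=o_P(1). \tag{12}$$

*(ii) If $h_n$ is of type 1, then the quantity*

$$Q=\|y_0-\Lambda h_n(H)y_0\|^2+y_0^Th_n(H)\big((1+\eta_n^2)I+\eta_nW\big)h_n(H)y_0$$

*satisfies*

$$Q=y_0^T\rho_h(\Lambda-\eta I)y_0+o_P(1)\,\|(I+\Lambda)^{-1}y_0\|^2 .$$

*Moreover $\rho_h\ge0$.*

No bound on $\Lambda$ is assumed. The two weights in (12) are what make Theorem 2 uniform in $G$.

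*Proof.* (i) First take $\varphi(s)=1/(s-z)$ with $z$ non-real. Let $M=[(W-z)^{-1}]$ and $S=S_{-\eta}(z)$. Since $W$ is orthogonally invariant, we may regard $\mathcal S$ as uniformly random.

By concentration on the sphere, a quadratic form of bounded norm deviates from its mean by a fixed amount with probability $e^{-\Omega(n)}$. The unit sphere of $\mathcal S$ has a $1/4$-net with at most $9^{k+1}=e^{o(n)}$ points, and such a net determines the norm of a real symmetric matrix within a factor of two [25]. Applying this to the real and imaginary parts, and using (F2), gives $\|M-SI\|=o_P(1)$.

The resolvent identity gives $[(H-z)^{-1}]=(M^{-1}+\Lambda)^{-1}$, while (10) gives $\bar\varphi(\Lambda)=(S^{-1}I+\Lambda)^{-1}$. Their difference is

$$(M^{-1}+\Lambda)^{-1}\,(S^{-1}I-M^{-1})\,(S^{-1}I+\Lambda)^{-1}.$$

Since $S$ is non-real, $(1+t)/|S^{-1}+t|$ is bounded for $t\ge0$. By a Neumann series, $(I+\Lambda)(M^{-1}+\Lambda)^{-1}$ is then bounded with high probability. This proves (12) for resolvents.

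Next, writing $I+\Lambda=(H-iI)+((1+i)I-W)$ gives

$$\|(H-iI)^{-1}(I+\Lambda)\|\le3+\|W\|. \tag{13}$$

Also $\int(1+s^2)^{-1}d\nu_{t-\eta}=\operatorname{Im}S_{t-\eta}(i)=O((1+t)^{-2})$. The spectrum of $H$ lies in $[-s_0,\infty)$ with high probability. On that event, for $\varphi=\psi/(1+s^2)$, each of the two weighted terms in (12) is at most a constant times $\sup|\psi|$.

Now $\psi$ is a uniform limit of linear combinations of $1$ and functions $1/(s-z)$ with $z\notin\mathbb R\cup\{\pm i\}$. For such a combination, $(as+\psi)/(1+s^2)$ is a linear combination of resolvents. Hence (12) holds in general. The expansion of $\bar\varphi$ follows from $\operatorname{Re}S_{t-\eta}(i)=1/t+O(t^{-2})$.

(ii) Put $F=[h_n(H)]$. Since $W=H-\Lambda$, $Q$ is the value at $y_0$ of the quadratic form

$$(I-F\Lambda)(I-\Lambda F)+(1+\eta_n^2)[h_n(H)^2]+\eta_n\big([Hh_n(H)^2]-F\Lambda F\big).$$

By (i), $F=\bar h(\Lambda)+(I+\Lambda)^{-1}D_n(I+\Lambda)^{-1}$ with $\|D_n\|=o_P(1)$. Also by (i), the functions

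$$(1+t)\bar h,\qquad(1+t)(1-t\bar h),\qquad(1+t)^2\,\overline{h^2},\qquad(1+t)^2\big(\overline{sh^2}-t\bar h^2\big)$$

are bounded. Multiply the form by $I+\Lambda$ on both sides. Replacing each compression by its limit, and then $\eta_n$ by $\eta$, changes the product by $o_P(1)$ in norm. The resulting function is (11).

Finally $Q\ge0$, because $(1+\eta_n^2)I+\eta_nW=\eta_n^2Z_2Z_2^T/n$. Taking $\mathcal S$ one-dimensional shows that $\rho_h\ge0$. ∎

We now connect $Q$ with the error of $r=\eta_nX^Th_n(H)y/n$, where $H$ is as in (7). Rotate the wavelengths so that $V^T=(G^{1/2},0)$, split $Z=(Z_1,Z_2)$ accordingly, and set

$$A=\frac{UG^{1/2}+Z_1}{\sqrt n},\qquad T=\frac{(U,Z_1)}{\sqrt n},\qquad y_0=\frac y{\sqrt n},\qquad\Lambda=\eta_nAA^T .$$

Then $H=\Lambda+W$. Lemma 1 applies with $\mathcal S$ spanned by $y_0$ and the columns of $A$.

Let $\varepsilon\ge0$ be the smallest number with $(1+\varepsilon)^{-1}I\preceq T^TT\preceq(1+\varepsilon)I$. Apply (F1) to the parts of $Z_1$ parallel and orthogonal to the columns of $U$. This shows that $\varepsilon=o_P(1)$ and that each of its moments is bounded for large $n$.

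Split $r$ into its first $k$ co-ordinates $r_1$ and the remainder $r_2$. Then $\|r_2\|^2$ is the second term of $Q$, and

$$y_0-\Lambda h_n(H)y_0=y_0-Ar_1=T\begin{pmatrix}b-G^{1/2}r_1\\-r_1\end{pmatrix}.$$

Therefore

$$(1+\varepsilon)^{-1}Q\le\mathrm{MSEP}(r)\le(1+\varepsilon)Q. \tag{14}$$

### A.3. The extremal filter

Let $N(\theta)=1+\eta\theta+\theta^2$, and write $\rho_*$ for $\rho_{h_*}$.

**Lemma 2**

*(i) $N(\theta)\rho_*(\theta)\le\kappa$ for $\theta\in\{-\eta\}\cup[0,\infty)$, with equality at $\theta=-\eta$ and $\theta=1$.*

*(ii) Every continuous $h$ satisfies*

$$\omega\rho_h(-\eta)+\rho_h(1)\ge\kappa\left(\omega+\frac1{2+\eta}\right).$$

*Proof.* The relation $\eta=(1-3q)/(2q^2)$ and (5) give

$$q+c=\frac q\Delta,\quad1-\eta c=\frac{q(2-q)}\Delta,\quad c(1+\eta q)=\frac{q(1-q)^2}\Delta,\quad\kappa=\frac{2q^2(2+\eta)}{(1+q)\Delta^2},$$

and

$$\frac c{(1-q)^2}=\frac1{1+\eta}\left(1-\frac c{1-q}\right). \tag{15}$$

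The last identity says that $h_*$ is continuous at $s=2$.

(i) For $-\eta\le\theta\le1$, the measure $\nu_\theta$ is supported in $(-\infty,2]$. Evaluating (10) and its derivative at $z=q+1/q$ gives

$$\bar h_*=\frac c{1-q\theta},\qquad\int h_*^2\,d\nu_\theta=\frac{\bar h_*^2}{1-q^2},\qquad\int sh_*^2\,d\nu_\theta=\bar h_*^2\left(\theta+\frac{2q}{1-q^2}\right).$$

Hence

$$\rho_*(\theta)=(1-t\bar h_*)^2+\frac{(1+\eta q)^2}{1-q^2}\bar h_*^2
=\frac{q^2}{\Delta^2}\cdot\frac{(2-q-\theta)^2+(1-q)^3/(1+q)}{(1-q\theta)^2}.$$

Comparing coefficients of $\theta$ yields the factorization

$$\kappa-N(\theta)\rho_*(\theta)=\frac{q^2\,(\theta+\eta)(1-\theta)^2(2-2q-\theta)}{\Delta^2(1-q\theta)^2}. \tag{16}$$

Since $2-2q>1$, this proves the claim for $\theta=-\eta$ and for $0\le\theta\le1$.

Now let $\theta>1$. Put

$$w=1/\theta,\qquad t'=w+\eta,\qquad x=\int h_*\,d\nu_w,\qquad\chi=\int(1+\eta^2+\eta s)h_*^2\,d\nu_w .$$

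We have $\nu_\theta=w^2\nu_w+(1-w^2)\delta_{\theta+w}$. At the atom, $1+\eta^2+\eta s=tt'$, and $h_*$ takes the value $h_0=(1-wx)/t$. Thus $\theta\bar h_*=wx+(t-t')h_0=1-t'h_0$. Substituting in (11),

$$\begin{aligned}\rho_*(\theta)&=1-tw+tw\,t'^2h_0^2+(1-w^2)\,tt'h_0^2+w^2\chi\\
&=-\eta w+wt'(1-wx)^2+w^2\chi\\
&=w^2\left(1-2t'x+t'wx^2+\chi\right)=w^2\rho_*(w).\end{aligned}$$

Since $N(\theta)=\theta^2N(w)$, the product $N\rho_*$ has the same value at $\theta$ as at $1/\theta$. This completes (i).

(ii) Put $t=1+\eta$ and $\bar h=\int h\,d\nu_1$. We have $\rho_h(-\eta)=1+\int h^2d\nu_0$ and $d\nu_0=(2-s)\,d\nu_1$. By (8),

$$\omega\rho_h(-\eta)+\rho_h(1)=\omega+1-2t\bar h+t\bar h^2+\frac{t^2}{(1-q)^2}\int(1-qs+q^2)h^2\,d\nu_1 .$$

This is a convex quadratic functional of $h$. It is stationary when

$$t\,(1-qs+q^2)\,h(s)=(1-q)^2(1-\bar h)\qquad\text{on }[-2,2].$$

By (15), $h_*$ satisfies this condition and is therefore a minimizer. The minimum value follows from the two equality cases in (i). ∎

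### A.4. Proof of Theorem 2

By passing to subsequences we may assume that $\eta_n\to\eta<\infty$. The filter (6) is jointly continuous in $(\eta,s)$. As $s\to\infty$ it equals $1/s-(c+\eta)/s^2+O(s^{-3})$, uniformly for bounded $\eta$. The filters used in (7) therefore form a sequence of type 1.

Since $A=T(G^{1/2},I)^T$, we have $I+G\preceq(1+\varepsilon)A^TA$. It follows that

$$I+\eta_n^2AGA^T\preceq L,\qquad L:=I-\eta_n\Lambda+(1+\varepsilon)\Lambda^2 .$$

Inverting this inequality gives

$$y_0^TL^{-1}y_0\le\min_a\left\{\|y_0-AG^{1/2}a\|^2+\frac pn\|a\|^2\right\}\le(1+\varepsilon)B. \tag{17}$$

The last step holds because $y_0-AG^{1/2}a$ is the image under $T$ of the vector with blocks $b-Ga$ and $-G^{1/2}a$. As $L\preceq(1+\varepsilon)(I+\Lambda)^2$, we also have

$$\|(I+\Lambda)^{-1}y_0\|^2\le(1+\varepsilon)^2B. \tag{18}$$

Every eigenvalue $t$ of $\Lambda$ is either zero or at least $\eta_n/(1+\varepsilon)=\eta-o_P(1)$. With high probability, $N(t-\eta)=1-\eta t+t^2$ is at least a positive constant times $(1+t)^2$ on this set. Consequently $1-\eta_nt+(1+\varepsilon)t^2=(1+o_P(1))N(t-\eta)$ uniformly there. Lemma 2(i) and the continuity of (16) near $\theta=0$ now give

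$$\rho_*(\Lambda-\eta I)\preceq(\kappa+o_P(1))L^{-1}.$$

Together with Lemma 1(ii), (14), (17) and (18), this yields

$$\mathrm{MSEP}(r_*)\le(\kappa+o_P(1))B. \tag{19}$$

It remains to take expectations. For $s\ge-\|W\|$, and a constant $C_1$ independent of $n$,

$$|h_*(s)|\le\frac{C_1}{|s-i|},\qquad|1-sh_*(s)|\le\frac{C_1(1+\|W\|)}{|s-i|}.$$

Write $I-\Lambda h_*(H)=I-Hh_*(H)+Wh_*(H)$, and use (13), (14) and (18). This gives, for every outcome,

$$\mathrm{MSEP}(r_*)/B\le C_2(1+\varepsilon)^3(1+\|W\|)^4 .$$

The right-hand side is uniformly integrable for large $n$, so (19) implies the theorem. ∎

For the statement in Section 3.3.3, let $\lambda=\sigma^2/\hat\sigma^2=1+o_P(\eta_n)$. Using $\hat\sigma$ amounts to using the filter $\lambda h_*(\lambda s+\delta)$, where $\delta=(\lambda-1)(\eta_n+1/\eta_n)=o_P(1)$. These random filters are of type 1 with the same limit, so (19) still holds.

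### A.5. Proof of Theorem 3

#### A.5.1. Polynomial filters

Let $K=XX^T/n$ and $r=X^Tf(K)y/n$ for a fixed polynomial $f$. Since $G$ is fixed, $\|K\|$ is bounded with high probability. We may therefore alter the filter outside a compact interval so that it is of type 1, with limit $h$. Moreover,

$$A^TA\to I+G,\qquad A^Ty_0\to G^{1/2}b,\qquad\|y_0\|=\|b\|,$$

where the limits are in probability.

By Lemma 1(i), the moments $y_0^TK^jy_0$ and the vector $V^Tr=G^{1/2}A^Tf(K)y_0$ converge in probability to constants. By Lemma 1(ii) and (14),

$$\mathrm{MSEP}(r)\to\sum_{j=1}^2b_j^2\,\frac{\rho_h(-\eta)+g_j\,\rho_h(\eta g_j)}{1+g_j},\qquad(g_1,g_2)=(g,1/\eta).$$

Insert (9) and discard the non-negative term containing $\rho_h(\eta g)$. What remains is $\omega\rho_h(-\eta)+\rho_h(1)$.

On the other hand, at the limiting value of $\gamma$ we have $(1+g)\beta(g)\le1+\gamma/g$ and $b_2^2\beta(1/\eta)=\eta+1/(2+\eta)$. The limit $B_\infty$ of $B$ therefore satisfies

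$$B_\infty\le\left(1+\frac\gamma g\right)\left(\omega+\frac1{2+\eta}\right).$$

By Lemma 2(ii), every fixed polynomial filter satisfies

$$\lim\mathrm{MSEP}(r)\ge\frac{\kappa B_\infty}{1+\gamma/g}. \tag{20}$$

#### A.5.2. Arbitrary inverse methods

We show that the Bayes risk under an invariant prior obeys the same bound. The argument derives linear equations for the posterior means, a spherical version of the equations of Thouless, Anderson and Palmer [26]. Reference [27] obtains related Bayes limits for product priors by other methods.

Rescale $b$ and rotate the component co-ordinates so that $b=e_1$, $U=(y,u)$ and $V=(v_1,v_2)$. Inequality (20) is unaffected. The original $b$ was not an eigenvector of $G$, so now $G_{12}\ne0$.

Fix $y$, and let $P=I-y_0y_0^T$. Take $u$ uniform on the sphere of radius $\sqrt n$ in $y^\perp$, and independently give $V$ the rotation invariant prior. The posterior density with respect to this prior is proportional to $\exp(\mathrm{tr}\,U^TXV)$.

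For a skew-symmetric matrix $J$, let $\partial$ denote differentiation along $V\mapsto e^{tJ}V$. Invariance of the prior gives

$$\langle\partial F+F\,\partial\,\mathrm{tr}(U^TXV)\rangle=0$$

for every smooth $F$. Take $J=e_ie_l^T-e_le_i^T$ and $F=V_{lj}$, and sum over $l$. Doing the same for $u$ in the $(n-1)$-dimensional space $y^\perp$, we obtain

$$\big\langle X^TUG-V(U^TXV)-(p-1)V\big\rangle=0,\qquad
\big\langle nPXv_2-u(u^TXv_2)-(n-2)u\big\rangle=0. \tag{21}$$

Under the joint law, $U^TXV/n-G=U^TZV/n$ tends to zero in mean square. By the tower property, $\langle\|U^TXV/n-G\|\rangle=o_P(1)$. Put $\bar V=\langle V\rangle$, $\bar u=\langle u\rangle/\sqrt n$ and $D=G(G+\gamma I)^{-1}$. Then (21) gives

$$\bar V=\frac{X^T}{\sqrt n}(y_0,\bar u)D+o_P(1),\qquad(1+G_{22})\,\bar u=PK(D_{12}y_0+D_{22}\bar u)+o_P(1), \tag{22}$$

with the errors measured in norm.

The function $x/(x+\gamma)$ is strictly concave and $G_{12}\ne0$, so $D_{22}<G_{22}/(G_{22}+\gamma)$. Since $PX=uv_2^T+PZ$, fact (F3) gives

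$$\|PKP\|\le(1+G_{22})(1+\gamma/G_{22})+o_P(1).$$

With $\alpha=D_{22}/(1+G_{22})$, the norm of $\alpha PKP$ is therefore below a constant less than one, with high probability. As $P\bar u=\bar u$, we can solve (22):

$$\bar u=\frac{D_{12}}{D_{22}}\sum_{j\ge1}\alpha^j(PK)^jy_0+o_P(1).$$

The series converges geometrically on the same event.

Each $(PK)^jy_0$ is a polynomial in $K$ applied to $y_0$. Its coefficients are polynomials in the moments $y_0^TK^iy_0$, which converge to constants. Hence, for each $\delta\in(0,1)$, there are fixed polynomials $f_1,f_2$ such that

$$\tilde V=X^T\big(f_1(K)y,\ f_2(K)y\big)/n$$

satisfies $\|\bar V-\tilde V\|\le\delta$ with high probability.

By Section A.5.1, $\tilde V^T\tilde V\to\Gamma$ and $V^T\tilde V\to\Gamma'$ in probability, for constant matrices $\Gamma$ and $\Gamma'$. The matrix $\tilde V$ is a function of the data and is bounded with high probability. Taking conditional expectations on that event gives $\bar V^T\tilde V\to\Gamma'$ as well.

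By Jensen's inequality, the posterior loss of any regression vector $r$ is at least

$$\Phi(r)=\|b-\bar V^Tr\|^2+\|r\|^2 .$$

The minimizer of $\Phi$ is $\bar V(I+\bar V^T\bar V)^{-1}b$. With high probability it lies within $O(\delta)$ of $\tilde r=\tilde V(I+\Gamma)^{-1}b$, and so $\min\Phi\ge\Phi(\tilde r)-O(\delta)$. The implied constants depend only on $G$.

Finally, $\tilde r$ is a fixed polynomial filter, and $\Phi(\tilde r)$ has the same limit in probability as $\mathrm{MSEP}(\tilde r)$. Since $\Phi\ge0$, inequality (20) gives

$$\liminf R_{\rm inv}\ge\liminf E\{\min\Phi\}\ge\frac{\kappa B_\infty}{1+\gamma/g}-O(\delta).$$

Let $\delta\to0$, and use $R_{\rm dir}\to B_\infty$ from Theorem 1. ∎

### A.6. Proof of Corollary 1

The lower bounds follow from Theorem 3 by letting $g\to\infty$ and then, for the first assertion, $\gamma\to\infty$.

For the upper bounds, take any sequence of systems and pass to a subsequence on which $p/n$ converges in $[0,\infty]$. If the limit is positive, apply Theorems 1 and 2.

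If the limit is zero, use ordinary least squares. Define $\varepsilon$ as in Section A.2, but for the matrix $(U,Z)/\sqrt n$, which has $k+p=o(n)$ columns. For every $r$, the training error $\|y-Xr\|^2/n$ is within a factor $1+\varepsilon$ of $\mathrm{MSEP}(r)$. The least squares vector therefore has error at most

$$(1+\varepsilon)^2\,b^T(I+G)^{-1}b\le(1+\varepsilon)^2B .$$

Since $E(1+\varepsilon)^2\to1$, Theorem 1 gives $R_{\rm inv}/R_{\rm dir}\to1$. ∎

### A.7. Proof of Theorem 4

Put $\ell=\log(p/m)$. The assumptions imply $\ell\to\infty$, $m=o(n)$ and $m\ell/n\to\tau$.

#### A.7.1. Direct calibration

Fix $1<\lambda<g/\tau$. In $\hat V=X^TU/n$, keep the rows whose squared length exceeds $2\lambda\ell/n$ and set the others to zero. Call the result $\tilde V$.

A non-zero row of $V$ has squared length $2g/m\sim2(g/\tau)\ell/n$, so it is discarded with probability $o(1)$. These rows contribute at most $2m/n+o(1)$ to the expected squared Frobenius norm of $\tilde V-V$. By the tail formula for $\chi^2_2$, the zero rows contribute at most

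$$\frac pn(2\lambda\ell+2)e^{-\lambda\ell}=\frac mn(2\lambda\ell+2)e^{-(\lambda-1)\ell}\to0 .$$

Thus $\tilde V-V\to0$ in mean square, uniformly over the class. The vector $r=\tilde V(I+\tilde V^T\tilde V)^{-1}b$ is bounded, and its expected error tends to $1/(1+g)$. No vector has a smaller error, even if $V$ is known.

#### A.7.2. Inverse calibration

Fix $y$, and take $u$ and $P$ as in Section A.5.2. Form $m$ disjoint bands of $\lfloor p/m\rfloor$ wavelengths. Independently in each band $i$, choose one row uniformly and set it to $\sqrt{g/m}\,(1,(-1)^i)$. All other rows are zero, so $V^TV=gI$.

The posterior loss of any $r$ is at least $1/(1+\|\langle v_1\rangle\|^2)$. Let $(u',V')$ be a posterior draw, and let $\alpha$ be the fraction of bands in which $V'$ agrees with $V$. Then $E\|\langle v_1\rangle\|^2=gE\alpha$, so it suffices to show that $\alpha=o_P(1)$.

The likelihood ratio of $(u',V')$ against pure noise is

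$$\exp\left(y^TXv_1'+u'^TXv_2'-ng\right).$$

Let $\mathcal Z$ be its prior average. Since $\mathcal Z$ is the density of $X$ relative to pure noise, $\Pr\{\mathcal Z\le1/n\}\le1/n$.

Condition on $(u,V)$ and on the noise $Z_0$ in the $m$ active columns. By (F1), with high probability $\|Z_0\|^2\le n+o(n)$ and $\|U^TZ_0\|=o(n)$. Work on this event.

Fix a set $\mathcal I$ of $\alpha m$ bands, put $x=\alpha g$, and let $v_{j,\mathcal I}$ be the restriction of $v_j$ to these bands. The prior probability that $V'$ agrees with $V$ exactly on $\mathcal I$ is at most $e^{-\alpha\tau n+o(n)}$. For such a $V'$, the columns selected outside $\mathcal I$ contain pure noise, and their factors in the likelihood ratio have mean one. The remaining factor is

$$\exp\left(y^TXv_{1,\mathcal I}+u'^TXv_{2,\mathcal I}-nx\right).$$

Uniformly in $\mathcal I$,

$$y^TXv_{1,\mathcal I}=nx+o(n),\qquad\|PXv_{2,\mathcal I}\|^2\le n(x^2+x)+o(n).$$

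The cosine $\xi$ between $u'$ and a fixed direction in $y^\perp$ has density at most $\sqrt n\,(1-\xi^2)^{(n-4)/2}$, and

$$\max_{|\xi|<1}\left\{\xi\sqrt{x^2+x}+\tfrac12\log(1-\xi^2)\right\}=x-\tfrac12\log(1+x).$$

The conditional mean of the contribution of $\mathcal I$ to $\mathcal Z$ is therefore at most $e^{nf(\alpha)+o(n)}$, where

$$f(\alpha)=\alpha(g-\tau)-\tfrac12\log(1+\alpha g).$$

The function $f$ is convex, with $f(0)=0$ and $f(1)<0$. Hence $f(\alpha)\le\alpha f(1)$ on $[0,1]$. There are only $2^m=e^{o(n)}$ sets $\mathcal I$. By Markov's inequality, for each $\delta>0$ the part of $\mathcal Z$ with $\alpha\ge\delta$ is exponentially small with high probability. Since $\mathcal Z>1/n$ with high probability, $\alpha=o_P(1)$.

Thus $\liminf R^{\rm sp}_{\rm inv}\ge1$, and $r=0$ attains the value 1. ∎

## REFERENCES

1. Nadler B, Coifman RR. The prediction error in CLS and PLS: the importance of feature selection prior to multivariate calibration. *J. Chemometrics* 2005; **19**: 107–118.
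2. Nadler B, Coifman RR. Partial least squares, Beer's law and the net analyte signal: statistical modeling and analysis. *J. Chemometrics* 2005; **19**: 45–54.
3. Sundberg R. Multivariate calibration—direct and indirect regression methodology. *Scand. J. Statist.* 1999; **26**: 161–207.
4. Centner V, Massart DL, de Jong S. Inverse calibration predicts better than classical calibration. *Fresenius J. Anal. Chem.* 1998; **361**: 2–9.
5. Vapnik V, Vashist A. A new learning paradigm: learning using privileged information. *Neural Networks* 2009; **22**: 544–557.
6. Dicker LH, Foster DP. One-shot learning and big data with n = 2. *Adv. Neural Inf. Process. Syst.* 2013; 270–278.
7. Zhao P. De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.
8. Bing X, Bunea F, Strimas-Mackey S, Wegkamp M. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.
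9. Dang H, Patil P, Rinaldo A. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
10. Green A, Romanov E. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.
11. Lecoiu R, Mukherjee D, Sur P. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
12. Lu T, Goodhill GJ, Hu H. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
13. Marchand E. Estimation of a multivariate mean with constraints on the norm. *Can. J. Statist.* 1993; **21**: 359–366.
14. Aimoldin A, Chen Y, Mussabayeva A, Liu X. Detecting a shift is not enough: exact minimax limits of linear representation repair. arXiv:2610.08069.
15. Benaych-Georges F, Nadakuditi RR. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivar. Anal.* 2012; **111**: 120–135.
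16. Kobak D, Lomond J, Sanchez B. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.* 2020; **21**(169): 1–16.
17. Gavish M, Donoho DL. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inf. Theory* 2014; **60**: 5040–5053.
18. Reeves G, Xu J, Zadik I. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
19. Barbier J, Macris N, Rush C. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. arXiv:2006.07971.
20. Niles-Weed J, Zadik I. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.
21. Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland: Amsterdam, 2001; 317–366.
22. Halko N, Martinsson PG, Tropp JA. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 2011; **53**: 217–288.
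23. Marchenko VA, Pastur LA. Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sbornik* 1967; **1**: 457–483.
24. Bai ZD, Yin YQ. Convergence to the semicircle law. *Ann. Probab.* 1988; **16**: 863–875.
25. Vershynin R. *High-Dimensional Probability*. Cambridge University Press: Cambridge, 2018; Chapters 4–5.
26. Thouless DJ, Anderson PW, Palmer RG. Solution of 'Solvable model of a spin glass'. *Philos. Mag.* 1977; **35**: 593–601.
27. Miolane L. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
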